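\documentclass{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newcommand\R{\mathbb R}
\newcommand\Q{\mathbb Q}
\newcommand\Z{\mathbb Z}
\newcommand\F{\mathbb F}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf 1}
\DeclareMathOperator\sep{sep}
\DeclareMathOperator\codim{codim}
\DeclareMathOperator\osc{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A converse to the Shannon bound for multipartite secret sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shannon bound $\kappa$ of an access structure is a lower bound on the
share size, obtained by optimizing over submodular functions. We show that it
also yields an upper bound when the participants form a fixed number $k$ of
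groups. Every $k$-partite structure on $N$ participants has a perfect linear
scheme with information ratio at most $\exp(C_k\sqrt{\log2\kappa\cdot\log N})$.
In particular, the optimal ratio is $N^{o(1)}$ exactly when the Shannon bound
is.

The construction has two further consequences. Structures cut out by a smooth
surface, in any dimension, have information ratio bounded independently of
$N$. Every bipartite structure has information ratio $O(N^{1-c})$ for an
absolute constant $c>0$. All these schemes use long secrets.
\end{abstract}

\section{Introduction}\label{sec:intro}

A perfect secret sharing scheme lets the qualified coalitions of an access
structure $\Gamma$ compute a secret, and tells the other coalitions nothing
about it. Its information ratio is the size of the largest share divided by the
size of the secret. Write $\sigma(\Gamma)$ for the infimum of this ratio, and
$\lambda(\Gamma)$ for the infimum over linear schemes, in which the secret and
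the shares are vectors over a finite field. Replacing entropy by an arbitrary
polymatroid gives the Shannon bound $\kappa(\Gamma)$, and
$$
   1\le\kappa(\Gamma)\le\sigma(\Gamma)\le\lambda(\Gamma).
$$
A polymatroid is not a scheme, and in general a small $\kappa$ says little
about $\lambda$. On $N$ participants $\kappa\le N$ \cite{csirmaz-large}, and
this order is attained \cite{williamson}. On the other hand $\lambda$ can be
$N^{\Omega(\log N)}$ \cite{BBPT}, and the general constructions are
exponential, see \cite{nir}.

In a $k$-partite structure the participants are divided into $k$ groups, and
only the number of members a coalition has from each group matters. The ideal
ones, those with ratio $1$, have been studied extensively \cite{PS,FMP}. For
the others, work has concentrated on $\kappa$, which for fixed $k$ is the
value of a linear program of polynomial size \cite{FMPV,CMP}. Csirmaz
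\cite{csirmaz-opt} introduced a continuous version of this program. There the
access structure becomes a smooth surface, and the polymatroid becomes an
``entropy-like'' function whose partial derivatives drop across the surface.

Few schemes are known that come close to these bounds. Csirmaz, Mat\'u\v s and
Padr\'o \cite{CMP} match the Shannon bound for some bipartite structures,
notably the regular staircases of height one. They also exhibit bipartite
structures with $\kappa=\Omega(\sqrt N)$ \cite[Theorem 4.3]{CMP}. Treating each
minimal qualified vector by threshold schemes gives $\lambda=O(N^{k-1})$. We
know of no earlier $o(N)$ bound for all bipartite structures, and of no bound
independent of $N$ for general smooth surfaces.

This paper shows that the submodular optimization problem does govern the size
of real shares. The main result, Theorem \ref{thm:main}, says that every
$k$-partite structure satisfies
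$$
   \lambda(\Gamma)\le\exp\big(C_k\sqrt{\log2\kappa(\Gamma)\cdot\log N}\,\big).
$$
Thus $\kappa\le N^\eps$ implies $\lambda\le N^{O(\sqrt\eps)}$ for large $N$. For
fixed $k$, neither non-Shannon inequalities nor rank methods can prove a
polynomial lower bound on the information ratio unless the Shannon inequalities
prove one as well. For the smooth surfaces of the continuous model Theorem
\ref{thm:smooth} gives
$$
   \lambda(\Gamma)=O(1),
$$
with no gap between qualified and unqualified coalitions. For an arbitrary
bipartite structure Theorem \ref{thm:bipartite} gives
$$
   \lambda(\Gamma)=O(N^{1-c}).
$$

The closest earlier constructions are those for slices, where coalitions below
a given size are unqualified, those above it are qualified, and those of that
size are arbitrary \cite{AA,ABFNP}. Formulas built from slices were studied in
\cite{ABNPP}. From Applebaum and Arkis \cite{AA} we take the idea of indexing
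the coordinates of a long secret by all Boolean functions on a set. Our main
new tool applies a slice, at constant overhead, to the \emph{amounts of
information} a coalition has in other linear schemes. These amounts may be
fractional, which makes the tool work at every scale.

Section \ref{sec:def} sets up the language, and Section \ref{sec:linear}
contains the two algebraic constructions. Section \ref{sec:flat} uses them to
cut an almost flat boundary into small parts, paying for the hardest part only.
Section \ref{sec:shannon} shows that a small Shannon bound forces such flatness
at most scales, and proves the main result. Smooth surfaces and the bipartite
case are treated in Sections \ref{sec:smooth} and \ref{sec:bipartite}. Section
\ref{sec:conclusion} lists open problems.

\section{Multipartite structures and linear sources}\label{sec:def}

Vectors are ordered coordinatewise, $e_i$ is the $i$-th unit vector, $\one$ is
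the all-one vector, $\Sigma x$ is the sum of the coordinates of $x$, and
$\|x\|$ is the maximum norm. Cubes are closed and axis-parallel. For
$x\in\R^r$ let $\langle x\rangle$ be the random lattice point with mean $x$
whose coordinates are independent and lie in
$\{\lfloor x_i\rfloor,\lfloor x_i\rfloor+1\}$. The \emph{multilinear
interpolation} of a function $g$ on $\Z^r$ is
$\tilde g(x)=\mathbb E\,g(\langle x\rangle)$.

Let the groups have sizes $n_1,\dots,n_k\ge1$, with sum $N\ge2$. A $k$-partite
access structure is an upward closed subset $\Gamma$ of the box
$P=\prod_i\{0,\dots,n_i\}$, different from $\emptyset$ and $P$. The
\emph{increments} of a function $f$ on $P$ are $\Delta_if(v)=f(v+e_i)-f(v)$.

\begin{definition}\label{def:admissible}
The function $f:P\to\R$ is \emph{$\kappa$-admissible} for the upward closed set
$\Gamma$ if the increments of both $f$ and $\hat f=f-1_\Gamma$ lie in
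$[0,\kappa]$ and are non-increasing in $v$.
\end{definition}

The Shannon bound $\kappa(\Gamma)$ is the least $\kappa$ for which such a
function exists, see \cite{FMPV,CMP}. Indeed, average a polymatroid over the
permutations of the groups' members, and normalize the secret to have rank $1$.
Then $f$ is the rank of a coalition, and $\hat f+1$ is its rank together with
the secret.

We turn to schemes. Vector spaces are over the algebraic closure $\F$ of $\F_2$,
so finitely many non-empty Zariski open conditions can always be met together.
A choice meeting them is called generic. A \emph{source} on a finite set
$\Omega$ consists of a finite-dimensional space $U$ and subspaces
$K(\omega)\subseteq U$, $\omega\in\Omega$. One should think of $K(\omega)$ as
the uncertainty that the coalition $\omega$ has about a vector of $U$, and of
$\codim K(\omega)$ as its information.

Given sources $K_i$ in $U_i$ for $1\le i\le k$, put $X=(\bigoplus_iU_i)^m$ and
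$K(\omega)=(\bigoplus_iK_i(\omega))^m$. A subspace $R\subseteq X\oplus Y$
defines the source
$$
  RK(\omega)=\{y\in Y:(x,y)\in R\text{ for some }x\in K(\omega)\},
$$
which is said to be \emph{derived with $m$ copies}. Constant sources are
derived, and so are images and preimages of derived sources under fixed linear
maps. Direct sums, sums and intersections of derived sources are derived, and
the numbers of copies add up.

\begin{definition}\label{def:price}
A \emph{presentation} of a finite set $Z\subseteq\Q^k$ consists of a map
$\pi:\Omega\to Z$, not necessarily onto, an integer $q\ge1$, and sources
$K_1,\dots,K_k$ on $\Omega$ such that each $\codim K_i-q\pi_i$ is constant.

The function $h:Z\to\Q$ \emph{has price $c$} if for every presentation there are
integers $m,d\ge1$ with $mq\le cd$, and a source $K'$ derived with $m$ copies,
such that $\codim K'-d\cdot h\circ\pi$ is constant.

For disjoint finite sets $A,B\subseteq\Q^k$, $\sep(A,B)$ is the infimum of the
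prices of the function $1_A$ on $A\cup B$.
\end{definition}

By taking direct powers, $d$ can be made divisible by any given integer. Prices
survive restriction to a subset and translation of $Z$. If $A$ or $B$ is empty,
then $\sep(A,B)=0$. Part (b) of the next claim is the usual way of making a
linear scheme with partial information perfect, compare \cite{JK}.

\begin{claim}\label{claim:price}
{\upshape(a)} The coordinate functions have price $1$, and constants have every
positive price. If $h$, $h'$ have prices $c$, $c'$ and $t>0$ is rational, then
$h+h'$ has price $c+c'$ and $th$ has price $tc$.

{\upshape(b)} If $h$ has price $c$ and $a<b$ are rational, then the truncation
$h^*=\min(\max(h,a),b)$ has price $c$. The witnessing source can be taken in a
space of dimension $d(b-a)$, with codimension $d(h^*-a)$.
\end{claim}
\begin{proof}
(a) follows by taking direct sums and powers. For (b) let $K'$ in $U$ have
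codimension $dh+\gamma$, where $dh$, $da$, $db$ and $\gamma$ are integers.
Adding constant summands, assume $0\le da+\gamma$ and $db+\gamma\le\dim U$.
Intersect with a generic subspace of dimension $db+\gamma$, and then factor by
a generic subspace of it of dimension $da+\gamma$.
\end{proof}

In particular, a witness for $\sep(A,B)$ can be assumed to have $\dim Y=d$,
with $RK(\omega)=0$ over $A$ and $RK(\omega)=Y$ over $B$.

\begin{claim}\label{claim:sep}
\begin{itemize}
\item[\upshape(a)] $\sep$ is subadditive in each argument.
\item[\upshape(b)] If there is an $i$ with $a_i-b_i\ge\delta>0$ for all $a\in A$
and $b\in B$, then $\sep(A,B)\le1/\delta$.
\item[\upshape(c)] If $D$ is a diagonal matrix with positive rational entries,
then $\sep(A,B)\le\max_iD_{ii}\cdot\sep(DA,DB)$.
\item[\upshape(d)] If $A$ is the set of minimal points of $\Gamma$ and $B$ is
the set of maximal points of $P\setminus\Gamma$, then
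$$
  \lambda(\Gamma)\le\sep(\Gamma,P\setminus\Gamma)\le\sep(A,B).
$$
\end{itemize}
\end{claim}
\begin{proof}
(a) Given a presentation of $A\cup A'\cup B$, choose witnesses $R$ and $R'$ for
its restrictions over $A\cup B$ and $A'\cup B$, with the same $Y$. Then
$RK\cap R'K$ is $0$ over $A\cup A'$ and $Y$ over $B$. For the second argument
use $RK+R'K$.

(b) Truncate the $i$-th coordinate.

(c) Choose $t$ so that $t$ and all $tD_{ii}$ are positive integers. Taking
$tD_{ii}$ copies of $K_i$ turns a presentation of $A\cup B$ with parameter $q$
into one of $DA\cup DB$ with parameter $tq$.

(d) Take a presentation of $P$, and add constant summands so that all dimensions
and codimensions are large. If $\pi(\omega)\in\Gamma$, choose $a\in A$ below it
and enlarge $K_i(\omega)$ by $q(\pi_i(\omega)-a_i)$ dimensions. Otherwise choose
$b\in B$ above it and shrink $K_i(\omega)$ correspondingly. This is a
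presentation of $A\cup B$. As $RK$ is monotone in $K$, a witness $R$ for it
works for the original presentation. This proves the second inequality.

For the first one let $\Omega$ be the set of coalitions, $U_i=\F^{n_i}$, and let
$K_i(\omega)$ consist of the vectors vanishing at the members of $\omega$. This
is a presentation of $P$ with $q=1$. A witness $R$ is defined over a finite
subfield, and we work over that field. Given the secret $y$, the dealer picks a
uniform $x$ with $(x,y)\in R$ and gives every participant their $m$ coordinates.
The condition $RK(\omega)=0$ says that the shares of $\omega$ determine $y$. The
condition $RK(\omega)=Y$ says that they are independent of $y$. The ratio is
$m/d$.
\end{proof}

\section{Two linear constructions}\label{sec:linear}

A function $S:\Z^r\to\{0,1\}$ is a \emph{slice at level $T$} if $S(n)=0$ for
$\Sigma n<T$ and $S(n)=1$ for $\Sigma n>T$. Its values at $\Sigma n=T$ are
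arbitrary.

\begin{lemma}\label{lemma:slice}
Let $h=(h_1,\dots,h_r)$, where $h_i:Z\to\Q$ has price $c_i$. For every slice $S$
the function $\tilde S\circ h$ has price $4\sum_ic_i$.
\end{lemma}
\begin{proof}
Fix a presentation of $Z$. Let $K_i$ in $U_i$ now denote a source witnessing the
price of $h_i$, with a common $d$. Add constant summands to the sources and
integers to the $h_i$, and shift $S$ accordingly. In this way we may assume that
$\codim K_i=dh_i$ and $T\ge1$. The argument $\omega$ is mostly omitted.

Choose $t$ such that $p=td\ge\dim U_i$ for all $i$, and an odd integer $M$
exceeding every value of every $h_i+1$. Choose non-zero $\xi_{is}\in\F$ for
$i\le r$, $s\le t$, with distinct $M$-th powers.

\emph{Step 1: information is turned into degrees.}
Take generic surjections $\gamma_{is}:\F^p\to U_i$, and consider the
$\F[x]$-module
$$
  \mathcal M_i=\{Q\in\F[x]^p:\gamma_{is}Q(\xi_{is})\in K_i\text{ for all }s\}.
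$$
It is defined by $tdh_i=ph_i$ linear conditions. Put $a=\lfloor h_i\rfloor$. We
claim that these conditions have no non-zero solution of degree below $a$, and
are independent on the vectors of degree at most $a$. Both properties are open,
so it suffices to find one good choice of the $\gamma_{is}$ for each $\omega$.
Choose them so that the condition at $\xi_{is}$ is the vanishing of a block of
$dh_i\le p$ coordinates, the blocks following each other cyclically. Then each
coordinate of $Q$ must vanish at $a$ or $a+1$ distinct points, and both
properties hold.

The module $\mathcal M_i$ has a basis $Q_{i1},\dots,Q_{ip}$ whose leading
coefficient vectors are independent \cite{forney}. Let $n_{ij}=\deg Q_{ij}$. For
any such basis
\begin{equation}\label{eq:degree}
  \deg{\textstyle\sum_j}f_jQ_{ij}=\max\nolimits_j(\deg f_j+n_{ij}),
\end{equation}
and so the codimension of the module is the sum of the degrees. Thus
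$\sum_jn_{ij}=ph_i$. By the two properties above no degree is below $a$, and
exactly $p(a+1-h_i)$ of them equal $a$. Hence the others equal $a+1$. The vectors
$Q_{ij}(0)$ form a basis of $\F^p$ as well, because $\mathcal M_i$ contains
$\prod_s(x-\xi_{is})\F^p$.

For $j\in\{1,\dots,p\}^r$ write $n(j)=(n_{1j_1},\dots,n_{rj_r})$. When $j$ is
uniformly random, $n(j)$ has the distribution of $\langle h\rangle$.

\emph{Step 2: degrees are turned into characters.}
Let $E=(\F^p)^{\otimes r}$, and let $\zeta=(\zeta_1,\dots,\zeta_r)$ consist of
$M$-th roots of unity. Let $\mathcal M_\zeta$ be the module of those $Q\in E[x]$
for which, for all $i$ and $s$, applying $\gamma_{is}$ to the $i$-th factor of
$Q(\xi_{is}/\zeta_i)$ gives an element of
$\F^p\otimes\dots\otimes K_i\otimes\dots\otimes\F^p$. These conditions use
$tp^{r-1}=p^r/d$ copies of each $K_i$. The points $\xi_{is}/\zeta_i$ are distinct,
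so $\mathcal M_\zeta$ has codimension $p^r\Sigma h$.

The products $\bigotimes_iQ_{ij_i}(\zeta_ix)$ belong to $\mathcal M_\zeta$. The
$j$-th product has degree $\Sigma n(j)$, leading coefficient
$\zeta^{n(j)}w_j$ and constant term $u_j$. Here $\zeta^n=\prod_i\zeta_i^{n_i}$,
and $(w_j)$, $(u_j)$ are two bases of $E$ which depend on $\omega$ but
\emph{not on $\zeta$}. The degrees add up to $p^r\Sigma h$, so the products form
a basis of $\mathcal M_\zeta$, and the analog of (\ref{eq:degree}) holds.

Map each $Q\in\mathcal M_\zeta$ of degree at most $T$ to the pair formed by its
coefficients of $x^T$ and $x^0$. The image is a derived source $N_\zeta$ in
$E\oplus E$. It is a direct sum over $j$. The $j$-th summand is spanned by
$(w_j,0)$ and $(0,u_j)$ if $\Sigma n(j)<T$, is spanned by
$(\zeta^{n(j)}w_j,u_j)$ if $\Sigma n(j)=T$, and is zero otherwise.

\emph{Step 3: the slice is evaluated.}
As in \cite{AA}, let $V$ have a basis vector $[H]$ for every function
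$H:(\Z/M)^r\to\F_2$, and put $\nu=\dim V$. The translations
$\tau_n[H]=[H(\cdot-n)]$ commute, and their orders divide the odd number $M$. So
$V$ has a basis of common eigenvectors, on each of which $\tau_n$ acts as
$\zeta^n$ for some $\zeta$.

Take the direct sum of the corresponding $\nu$ sources $N_\zeta$. It is a source
in $(V\otimes E)^2$. Its $j$-th summand consists of the pairs
$(v'\otimes w_j,v\otimes u_j)$ where, in the three cases above, $v$ and $v'$ are
arbitrary, $v'=\tau_{n(j)}v$, or $v=v'=0$. Require the second component to lie in
$\operatorname{span}\{[H]:H(0)=0\}\otimes E$, and project to the first one. The
result is $N'=\bigoplus_jL_{n(j)}\otimes w_j$, where
$$
  L_n=\begin{cases}
    V&\text{if }\Sigma n<T,\\
    \operatorname{span}\{[H]:H(n)=0\}&\text{if }\Sigma n=T,\\
    0&\text{if }\Sigma n>T.
  \end{cases}
$$
All $n(j)$ lie in $\{0,\dots,M-1\}^r$. Regard the restriction of $S$ to this set
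as a function on $(\Z/M)^r$, and put $\theta[H]=[H+S]$. Then $L_n\cap\theta L_n$
is zero if $S(n)=1$, and has dimension at least $\nu/2$ if $S(n)=0$. A generic
linear map $\phi:V\to\F^{\nu/2}$ is onto on each of the latter subspaces. Thus
$$
  (\phi\otimes1)\big(N'\cap(\theta\otimes1)N'\big)
$$
has codimension $\frac\nu2\,|\{j:S(n(j))=1\}|=\frac\nu2\,p^r\tilde S(h)$. It uses
$2\nu p^r/d$ copies of each $K_i$, hence at most $2\nu p^r\sum_ic_i/q$ copies of
the presentation. This gives the price $4\sum_ic_i$.
\end{proof}

\begin{lemma}\label{lemma:perturb}
Suppose in addition that $|\Sigma h|\le W$ on $Z$. For every $g:\Z^r\to\Q$ with
$|g|\le1/2$, the function $\Sigma h+\tilde g\circ h$ has price
$4(2W+2r+1)\sum_ic_i$.
\end{lemma}
\begin{proof}
Only finitely many points $n$ occur as $\langle h\rangle$, and they lie on at
most $2W+2r+1$ consecutive levels. If $g=\pm1/2$ everywhere, then on these
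levels $\Sigma n+g(n)$ is a constant plus a sum of slices, one for each level. On
the points that occur, any other $g$ is a rational convex combination of such
functions.
\end{proof}

The second construction replaces the sum in Claim \ref{claim:sep}(a) by a
maximum, provided that coalitions can find out which part they are in. It rests
on the fact that the edges between two opposite facets of a hypercube all have
the same direction. Devices of this kind appear in \cite{AA} and in the induced
matchings of \cite{fischer}.

\begin{lemma}\label{lemma:select}
Let $Z=A\cup B$ be partitioned into sets $Z_\alpha$, $\alpha\in\Xi$, and let $W$
be a positive integer. Suppose that
\begin{itemize}
\item[\upshape(i)] every $0$--$1$ function which is constant on each $Z_\alpha$
has price $c$;
\item[\upshape(ii)] there are $u_1,\dots,u_k:Z\to[0,W]$ of price $c$ such that
$u_i(z)-z_i$ is constant on each $Z_\alpha$.
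\end{itemize}
Then, with $C$ depending only on $k$, $c$ and $W$,
$$
  \sep(A,B)\le C\big(1+\max\nolimits_\alpha
     \sep(A\cap Z_\alpha,B\cap Z_\alpha)\big).
$$
\end{lemma}
\begin{proof}
Let $s$ be a rational number exceeding the maximum, and fix a presentation of
$Z$. By Claim \ref{claim:price}(b) there are sources $K'_i$ of codimension
$q'u_i$ in spaces of dimension $q'W$, each derived with at most $cq'/q$ copies.
Over $Z_\alpha$ they form a presentation of $Z_\alpha$. Choose witnesses
$R_\alpha\subseteq X\oplus Y$ for these presentations. Taking powers and adding
unused copies, we may assume that they have the same $m$ and $d$, with $mq'=sd$.
Let $K'(\omega)\subseteq X$ be the direct sum of $m$ copies of each
$K'_i(\omega)$.

Identify $X\oplus Y$ with $\F^D$, where $D=(kWs+1)d$, and let $E_\alpha$ be an
endomorphism of $\F^D$ with kernel $R_\alpha$. For $H\subseteq\Xi$ let $J_H$ be
the source which is $\F^D$ over $Z_\alpha$ when $\alpha\in H$, and $0$ otherwise.
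If $d$ is sufficiently divisible, then by (i) $J_H$ is derived with at most
$cD/q$ copies.

Consider the families of vectors $w_H=(x_H,y_H)\in\F^D$ which satisfy, for every
$H\subseteq\Xi$,
\begin{gather*}
  x_H\in K'(\omega),\qquad w_H\in J_H(\omega),\\
  {\textstyle\sum_{\beta\in\Xi}}E_\beta\,w_{H\triangle\{\beta\}}\in J_H(\omega),
\end{gather*}
and project them to $(y_H)_H$. Suppose that $\pi(\omega)\in Z_\alpha$. The second
condition says that $w_H=0$ whenever $\alpha\notin H$. The third one is void if
$\alpha\in H$, and otherwise reduces to $E_\alpha w_{H\cup\{\alpha\}}=0$. So the
projection is $\bigoplus_{H\ni\alpha}R_\alpha K'(\omega)$. Its codimension is
$2^{|\Xi|}d$ over $A$, and half of that over $B$. At most
$2^{|\Xi|}(kmcq'+2cD)/q$ copies were used, thus $1_A$ has price $2c(ks+2kWs+2)$.
\end{proof}

\section{Almost flat sets}\label{sec:flat}

In this section $Z=A\cup B\subseteq\Q^k$. If $\Sigma z+h(z)$ is almost zero on
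$Z$, then $\sum_{j\ne i}z_j+h(z)$ can stand in for $-z_i$. This plays the role of
Berkowitz's pseudo-complements in monotone circuits \cite{berkowitz}.

\begin{lemma}\label{lemma:local}
Suppose that $h$ has price $c$, and $|\Sigma z+h(z)|\le W$ on $Z$. There is a
constant $C$ depending only on $k$, $c$ and $W$ such that
\begin{equation}\label{eq:local}
  \sep(A,B)\le C\big(1+\max\nolimits_Q\sep(A\cap Q,B\cap Q)\big),
\end{equation}
where $Q$ runs over the cubes of side $C$.
\end{lemma}
\begin{proof}
Assume that $W$ is an integer, and put $\ell=100k(W+1)$. Split $A$ and $B$
according to the vector $\lfloor z\rfloor$ modulo $\ell$. By subadditivity it is
enough to treat one of the $\ell^{2k}$ pairs. Then, for each $i$, the numbers
$\lfloor z_i\rfloor$ fall into at most two residue classes modulo $\ell$. If the
circular distance of these is at most $\ell/3$, let $\ell_i=\ell/2$. Otherwise
their distance modulo $\ell/2$ is less than $\ell/6$, and we let
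$\ell_i=\ell/4$. In both cases the residues modulo $2\ell_i$ lie in an arc of
length $2\ell_i/3$. Translate $Z$, changing $h$ by a constant, so that
$$
  \ell_i/6\le z_i-\ell_ia_i(z)\le5\ell_i/6+1
$$
for some \emph{even} integers $a_i(z)$. Partition $Z$ according to the vector
$a(z)$. We check the two conditions of Lemma \ref{lemma:select}.

The functions $x_i=z_i/\ell_i$ and $x'_i=(\sum_{j\ne i}z_j+h)/\ell_i$ have bounded
price. As $W<\ell_i/6-1$, they satisfy
$$
  a_i<x_i<a_i+1,\qquad -a_i-1<x'_i<-a_i.
$$
Let $S(n,n')$ be the slice at level $0$ for which $S(n,-n)=1$ exactly when $n$ is
odd. On $\{a_i,a_i+1\}\times\{-a_i-1,-a_i\}$ it equals $n-a_i$. Therefore
$\ell_i\tilde S(x_i,x'_i)=z_i-\ell_ia_i$, and Lemma \ref{lemma:slice} gives (ii).

For (i) let $\chi$ be a $0$--$1$ function of $a$. The sum of the $2k$ functions
$x_i$, $x'_i$ has absolute value at most $W\sum_i1/\ell_i<1/4$. Since the $a_i$
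are even, $\langle x\rangle$ determines $a$, so Lemma \ref{lemma:perturb} can be
applied with $g=\chi-1/2$. It gives a function of bounded price within $1/4$ of
$\chi-1/2$. Its truncation to $[-1/4,1/4]$ is $\chi/2-1/4$.
\end{proof}

Next we construct such an $h$ for curved sets, correcting one dyadic scale at a
time. The numbers $\beta_j$ below measure flatness in the manner of Jones
\cite{jones}.

\begin{lemma}\label{lemma:straight}
Let $\psi$ be a real function defined within distance $2^L$ of $Z$, with
$|\Sigma z-\psi(z)|\le W$ on $Z$. For $0\le j<L$ let $\psi_j$ be its multilinear
interpolation from the grid $2^j\Z^k$, and let $\psi_L$ be a constant. Suppose
that $|\psi-\psi_j|\le\beta_j2^j$ within distance $2^j$ of $Z$, and that
$\beta_0+\dots+\beta_L\le1/25$. Then {\upshape(\ref{eq:local})} holds with $C$
depending only on $k$ and $W$.
\end{lemma}
\begin{proof}
Choose rationals $\eta_j>4(\beta_j+2\beta_{j+1})$ with
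$\sum_{j<L}\eta_j\le1/2$. Replace $\psi_L$, and the grid values of each $\psi_j$,
by close rationals. We still have $|\Sigma z-\psi_j(z)|\le W+2^j$ on $Z$, and
$|\psi_j-\psi_{j+1}|\le\eta_j2^j/4$ within distance $2^j$ of $Z$. Put
$\mu_j=\prod_{j\le i<L}(1+\eta_i)<2$. Starting from $h_L=-\psi_L$, which has price
$c_L=1$, we construct functions $h_j$ of price $c_j$ with
\begin{equation}\label{eq:hj}
  \Sigma z+h_j(z)=\mu_j\big(\Sigma z-\psi_j(z)\big)\qquad(z\in Z).
\end{equation}

Suppose that $h_{j+1}$ is given. The $k+1$ functions $z_1/2^j,\dots,z_k/2^j$ and
$h_{j+1}/2^j$ have a sum bounded by $2W+4$ in absolute value. Apply Lemma
\ref{lemma:perturb} to them with
$$
  g(n,n_{k+1})=\frac{\mu_j}{\eta_j2^j}\,(\psi_{j+1}-\psi_j)(2^jn),
  \qquad n\in\Z^k.
$$
We have $|g|\le1/2$ at the lattice points that occur, and set $g=0$ elsewhere. As
$\psi_{j+1}-\psi_j$ is multilinear on the cells of $2^j\Z^k$, the function
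$$
  h'=\Sigma z+h_{j+1}+\mu_j(\psi_{j+1}-\psi_j)/\eta_j
$$
has price $C'(k+c_{j+1})$, where $C'$ depends only on $k$ and $W$. Now
$h_j=h_{j+1}+\eta_jh'$ satisfies (\ref{eq:hj}), and
$$
  k+c_j\le(1+C'\eta_j)(k+c_{j+1}).
$$
Thus $h_0$ has price $(k+1)e^{C'/2}$, and $|\Sigma z+h_0|\le2W+2$. Lemma
\ref{lemma:local} finishes the proof.
\end{proof}

\begin{definition}\label{def:flat}
The set $Z$ is \emph{$(\eps,r)$-flat} if for all $z,z'\in Z$
$$
  |\Sigma z-\Sigma z'|\le\eps\|z-z'\|+r.
$$
We write $\sep_r(A,B)$ for the maximum of $\sep(A\cap Q,B\cap Q')$ over all pairs
of cubes $Q$, $Q'$ of side $r$.
\end{definition}

\begin{lemma}\label{lemma:flat}
Let $r>0$ be rational and $\eps,m\ge0$. If $Z$ is $(\eps,r)$-flat and has
diameter at most $2^mr$, then
$$
  \sep(A,B)\le C^{1+\eps m}\big(1/r+\sep_r(A,B)\big),
$$
where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
By Claim \ref{claim:sep}(c) we may scale so that $r=1$. Increasing $\eps$ by
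$1/(m+1)$, assume $\eps>0$. Let $C_0\ge2$ be an integer which serves as the
constant of Lemma \ref{lemma:straight} for $W=1$, and put
$L=\lfloor1/(25\eps)\rfloor-2$. If $2^{L/2}<C_0$, then $\eps$ is bounded from
below, and it suffices to cover $Z$ by at most $(2^m+1)^k$ unit cubes. So assume
$2^{L/2}\ge C_0$.

Take a rational $\rho\ge1$ and a subset of $Z$ of diameter at most $2^L\rho$.
Scaling it by $1/\rho$ gives an $(\eps,1)$-flat set $Z'$. The function
$$
  \psi(x)=\min\nolimits_{z\in Z'}\big(\Sigma z+\eps\|x-z\|\big)
$$
is $\eps$-Lipschitz, and $\Sigma z-1\le\psi(z)\le\Sigma z$ on $Z'$. Let $\psi_L$ be
its value at a point of $Z'$. Lemma \ref{lemma:straight} applies with
$\beta_j=\eps$ for $j<L$ and $\beta_L=2\eps$. Scaling back, our subset satisfies
(\ref{eq:local}) with the factor $C_0$ and cubes of side $C_0\rho$.

One such step divides the bound on the diameter by at least $2^{L/2}$, or brings
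it down to $C_0$. After at most $1+2m/L=O(1+\eps m)$ steps the cubes have side
$C_0$. Split them into unit cubes.
\end{proof}

\section{From the Shannon bound to a scheme}\label{sec:shannon}

Right partial derivatives are denoted by $\Phi^+_i$. The next lemma says that
points which carry nearly the whole drop of the gradient lie close to a
hyperplane. It is a robust form of the argument with the meet and the join of two
surface points in \cite[Theorem 7]{csirmaz-opt}.

\begin{lemma}\label{lemma:twopoint}
Let $\Phi$ be continuous on $\R^k$, with each $\Phi^+_i$ non-increasing in all
variables, and let $0\le\Phi^+_i\le1$ on the cube $Q$. The points $y$ for which
$y\pm r\one\in Q$ and
$$
  \Phi^+_i(y-r\one)-\Phi^+_i(y+r\one)\ge1-\eps\qquad(1\le i\le k)
$$
form a $(2k\eps,2kr)$-flat set.
\end{lemma}
\begin{proof}
For such a point $y$, all partial derivatives are at least $1-\eps$ in the part
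of $Q$ below $y-r\one$, and at most $\eps$ in the part above $y+r\one$. Take two
such points, and put $p=\Sigma(y-y\land y')$ and $p'=\Sigma(y'-y\land y')$.
Moving up from $y\land y'-r\one$ along the axes gives
$$
  \Phi(y-r\one)-\Phi(y'-r\one)\ge(1-\eps)p-p'.
$$
On the other hand $\Sigma(y\lor y'-y')=p$, thus
\begin{align*}
  \Phi(y-r\one)&\le\Phi(y\lor y'+r\one)\le\Phi(y'+r\one)+\eps p\\
    &\le\Phi(y'-r\one)+2kr+\eps p.
\end{align*}
Hence $\Sigma y-\Sigma y'=p-p'\le2\eps p+2kr$. Finally, $p\le k\|y-y'\|$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $k$ there is a constant $C_k$ such that each $k$-partite access
structure $\Gamma$ on $N$ participants satisfies
$$
   \lambda(\Gamma)\le\exp\big(C_k\sqrt{\log2\kappa(\Gamma)\cdot\log N}\,\big).
$$
\end{theorem}
\begin{proof}
Fix $\kappa\ge1$, $N\ge2$ and an integer $m\ge1$, and put
$\kappa'=\lceil2\kappa\rceil+2$. We show by induction on $k$ that
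\begin{equation}\label{eq:goal}
  \sep(\Gamma,P\setminus\Gamma)\le
     \exp\Big(O_k\Big(m\log\kappa'+\frac{\log N}m\Big)\Big)
\end{equation}
whenever all $n_i\le N$ and the upward closed set $\Gamma\subseteq P$ has a
$\kappa$-admissible function $f$. The theorem follows from Claim
\ref{claim:sep}(d) by taking $m=\lceil\sqrt{\log N/\log\kappa'}\,\rceil$, since
$\kappa(\Gamma)\le N$ \cite{csirmaz-large}.

If $k=1$, or if $\Gamma$ is $\emptyset$ or $P$, then the left side of
(\ref{eq:goal}) is at most $1$. Otherwise let $\Lambda\ge1$ be the bound in
dimension $k-1$. Let $A$ and $B$ be as in Claim \ref{claim:sep}(d), and
$Z=A\cup B$.

\emph{Step 1: a function whose derivatives drop on $Z$.}
For $v\in\Z^k$ let $\bar v\in P$ be obtained by truncating each $v_i$ to
$[0,n_i]$, and put
\begin{align*}
  F(v)=(f+\hat f)(\bar v)&+(2\kappa+1){\textstyle\sum_i}\min(v_i,0)\\
     &-{\textstyle\sum_i}\max(v_i-n_i,0).
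\end{align*}
The increments of $F$ are non-increasing and lie in $[-1,2\kappa+1]$. Moreover
\begin{equation}\label{eq:drop}
  \Delta_iF(z-e_i)-\Delta_iF(z)\ge1\qquad(z\in Z,\ 1\le i\le k).
\end{equation}
This is clear when $z_i$ is $0$ or $n_i$. Otherwise, for $z\in A$ we have
$\Delta_if(z-e_i)-1=\Delta_i\hat f(z-e_i)\ge\Delta_i\hat f(z)=\Delta_if(z)$, and
for $z\in B$ we have
$\Delta_i\hat f(z-e_i)=\Delta_if(z-e_i)\ge\Delta_if(z)=\Delta_i\hat f(z)+1$.

Extend $F$ to $\R^k$ by multilinear interpolation. Then $F^+_i(x)$ is the mean of
$\Delta_iF(v)$, where $v_i=\lfloor x_i\rfloor$, and
$v_j=\lfloor x_j+U_j\rfloor$ for $j\ne i$ with independent uniform
$U_j\in[0,1)$. So $F^+_i$ is non-increasing in all variables.

Let $G$ be a diagonal matrix with positive rational entries $G_i$. The $G$-ball
of radius $r$ around $z$ is $\{x:\|G(x-z)\|\le r\}$. Let $\osc_i(z,G,r)$ be the
oscillation of $F^+_i$ on this ball, which is the difference of its values at the
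lowest and the highest corner. By (\ref{eq:drop}), $\osc_i(z,G,r)\ge1$ for
$z\in Z$ and $r>0$.

A \emph{piece of type $(G,\rho)$} is a pair $A'\subseteq A$, $B'\subseteq B$ lying
in the $G$-ball of radius $\rho$ around some $z_0\in Z$ for which
$$
  \osc_i(z_0,G,2\rho)\le G_i\qquad(1\le i\le k).
$$
Necessarily all $G_i\ge1$, so $u(G)=2m\sum_i\ln G_i$ is non-negative. We claim
that for a constant $D$ depending only on $k$, and all integers $j\ge0$, every
piece with $\rho<2^{mj}$ satisfies
\begin{equation}\label{eq:piece}
  \sep(GA',GB')\le(\Lambda+2^m)\,D^{\,j+u(G)}.
\end{equation}
This implies (\ref{eq:goal}). Indeed, $(A,B)$ is a piece with all $G_i=\kappa'$
and $\rho=\kappa'N$, and $\sep(A,B)\le\kappa'\sep(GA,GB)$.

We prove (\ref{eq:piece}) by induction on $j$. If $\rho<1$, then the piece has at
most one point and the left side is zero. So let $\rho\ge1$, and put
$r=2^{-m}\rho$.

\emph{Step 2: splitting a piece into flat pairs.}
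The \emph{defect} of a point $z\in A'\cup B'$ is the non-negative integer
$$
  \big\lfloor m\cdot\max\nolimits_i\big(1-\osc_i(z,G,r)/G_i\big)\big\rfloor<m.
$$
If $z$ has defect $t$, let $G^z$ be obtained from $G$ by multiplying an entry at
which the maximum is attained by $1-t/(2m)$. Then for all $i$
\begin{equation}\label{eq:Gz}
  1\le\osc_i(z,G,r)\le G^z_i,\qquad G_i/2\le G^z_i\le G_i,
\end{equation}
and $0\le u(G^z)\le u(G)-t$.

Removing the points of largest defect first, subadditivity splits $(A',B')$ into
the pairs
$$
  (A'_{=t},B'_{\le t})\quad\text{and}\quad(A'_{<t},B'_{=t}),\qquad0\le t<m,
$$
where the subscripts restrict the defect. Fix one of these with both members
non-empty. Subtract a suitable linear function from $y\mapsto F(G^{-1}y)$, so that
its partial derivatives lie in $[0,1]$ on the cube $\|y-Gz_0\|\le2\rho$. By Lemma
\ref{lemma:twopoint} the image of our pair under $G$ is $(2k(t+1)/m,2kr)$-flat.
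Its diameter is at most $2\rho\le2^m\cdot2kr$. Apply Lemma \ref{lemma:flat}, and
subdivide the resulting cubes. The contribution of the pair to the left side of
(\ref{eq:piece}) is then at most
\begin{equation}\label{eq:contribution}
  C^{t+1}\big(2^m+\max\sep(GA'',GB'')\big).
\end{equation}
Here $C\ge1$ depends only on $k$. The maximum is over non-empty subsets $A''$,
$B''$ of the two members such that $GA''$ and $GB''$ lie in cubes $Q$ and $Q'$ of
side $r/8$.

\emph{Step 3: pairs of small cubes.}
If $Q$ and $Q'$ are disjoint, then so are their projections to some axis $i$. If
$Q$ is the higher one, then $\sep(GA'',GB'')\le1$ by Claim \ref{claim:sep}(b). If
it is the lower one, then there is an integer $s\in[0,n_i]$ with
$a_i\le s\le b_i$ for all $a\in A''$, $b\in B''$. Deleting the $i$-th coordinate
maps $A''$ into the section of $\Gamma$ at $v_i=s$, and $B''$ into the complement
of that section. The restriction of $f$ is $\kappa$-admissible for the section.
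Ignoring the $i$-th source of a presentation, we get
$\sep(GA'',GB'')\le\sep(A'',B'')\le\Lambda$.

If $Q$ and $Q'$ meet, pick $z\in A''\cup B''$ of defect exactly $t$. Both sets lie
in the $G^z$-ball of radius $r/4$ around $z$. The $G^z$-ball of radius $r/2$ is
inside the $G$-ball of radius $r$, so by (\ref{eq:Gz}) $(A'',B'')$ is a piece of
type $(G^z,r/4)$. Claim \ref{claim:sep}(c) gives
$\sep(GA'',GB'')\le\sep(G^zA'',G^zB'')$, and the induction hypothesis applies with
$j-1$.

As $t\le u(G)$, in all cases (\ref{eq:contribution}) is at most
$2C^{t+1}(\Lambda+2^m)D^{\,j-1+u(G)-t}$. There are two pairs for each $t$. With
$D=8C$ the sum of these bounds is at most the right side of (\ref{eq:piece}).
\end{proof}

\begin{remark}
The constant $C_k$ cannot be bounded independently of $k$. Every structure is
$N$-partite, so this would give $\lambda\le N^{O(1)}$ in general, contradicting
\cite{BBPT}.
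\end{remark}

\section{Smooth surfaces}\label{sec:smooth}

On a smooth surface the deviations from flatness are summable over the scales,
and Lemma \ref{lemma:straight} passes all scales in a single step.

\begin{theorem}\label{thm:smooth}
Let $\varphi$ have positive, H\"older continuous partial derivatives on a
neighborhood of $[0,1]^k$, and let $\varphi(0)<0\le\varphi(\one)$. For the access
structures
$$
  \Gamma_n=\{v\in\{0,\dots,n\}^k:\varphi(v/n)\ge0\}
$$
the sequence $\lambda(\Gamma_n)$ is bounded.
\end{theorem}
\begin{proof}
Let $\alpha\le1$ be the H\"older exponent, and let $\delta>0$ be a small constant
to be fixed below. Constants implied by $O(\cdot)$ depend only on $\varphi$. We
may assume that $n$ is large.

Let $A$, $B$ be as in Claim \ref{claim:sep}(d). On $A\cup B$ we have
$n\varphi(v/n)=O(1)$. The partial derivatives lie between two positive constants,
so for $a\in A$ and $b\in B$ the mean value theorem gives
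$$
  \Sigma(b-a\land b)=O\big(1+\Sigma(a-a\land b)\big).
$$
Thus there is a constant $0<\delta'<\delta/2$ such that $\|a-b\|\ge\delta n/2$
implies $a_i-b_i\ge\delta'n$ for some $i$. Split $A$ and $B$ by a bounded number of
cubes of side $\delta'n/3$. For each resulting pair $(A',B')$ either Claim
\ref{claim:sep}(b) gives $\sep(A',B')\le1$, or $Z'=A'\cup B'$ has diameter at most
$\delta n$.

In the second case pick $z_0\in Z'$ and a rational diagonal matrix $G$ with
$|G_i-\partial_i\varphi(z_0/n)|\le\delta$. Put
$$
  \psi(y)=\Sigma y-n\varphi(G^{-1}y/n),
$$
and choose $L$ with $\delta n\le2^L<2\delta n$. On $GZ'$ we have
$\Sigma y-\psi(y)=O(1)$. Within distance $O(\delta n)$ of $Gz_0$ the partial
derivatives of $\psi$ are $O(\delta^\alpha)$, and they vary by $O((2^j/n)^\alpha)$
on a cube of side $2^j$. Multilinear interpolation reproduces affine functions.
So, with $\psi_L=\psi(Gz_0)$, we can take $\beta_j=O((2^j/n)^\alpha)$ for all
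$j\le L$. Their sum is $O(\delta^\alpha)$, which is at most $1/25$ if $\delta$ is
small enough.

By Lemma \ref{lemma:straight}, inequality (\ref{eq:local}) holds for $(GA',GB')$
with a constant independent of $n$. A cube of bounded side contains boundedly many
points of $GZ'$, and any $a\in A$, $b\in B$ satisfy $a_i\ge b_i+1$ for some $i$. By
Claim \ref{claim:sep} the right side of (\ref{eq:local}) is bounded, and then so
are $\sep(A',B')$ and $\lambda(\Gamma_n)$.
\end{proof}

\begin{remark}
Suppose that the zero set $S$ of $\varphi$ in the unit cube lies in $[0,1)^k$.
Take optimal admissible functions $f_n$ for $\Gamma_n$ with $f_n(0)=0$. The
functions $\tilde f_n(n(x\land\one))/n$ are entropy-like in the sense of
\cite{csirmaz-opt} and uniformly Lipschitz, so a subsequence converges uniformly.
As in (\ref{eq:drop}), $\Delta_if_n$ drops by at least $1$ where a lattice line in
direction $i$ enters $\Gamma_n$. By concavity the limit has the same drop at the
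positive points of $S$. So for these surfaces Theorem \ref{thm:smooth} also
supplies the feasible function of finite cost asked for in
\cite[Problem 2]{csirmaz-opt}.
\end{remark}

\section{The two-dimensional case}\label{sec:bipartite}

In two dimensions no assumption on the Shannon bound is needed. Around most of
its steps a staircase is flat at most scales, and the remaining steps can be
treated one by one.

\begin{theorem}\label{thm:bipartite}
There is an absolute constant $c>0$ such that every bipartite access structure
on $N$ participants satisfies $\lambda(\Gamma)=O(N^{1-c})$.
\end{theorem}
\begin{proof}
List the points of $A$ as $a_t=(x_t,y_t)$, $1\le t\le\ell$, with $x_t$ increasing
and $y_t$ decreasing. The set $B$ consists of the points $b_t=(x_{t+1}-1,y_t-1)$,
$t<\ell$, and at most two others. By Claim \ref{claim:sep}(a) and (b), deleting one
point from $A$ or $B$ lowers $\sep(A,B)$ by at most $2$. Delete $a_\ell$ and the
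extra points of $B$. The $t$-th \emph{step} is the rectangle with opposite corners
$a_t$ and $a_{t+1}$, and it carries the points $a_t$ and $b_t$.

Let $R\ge2$ be an integer constant chosen later, and let $M$ be the power of $R$
with $N\le M<RN$. Continue the staircase by steps of width and height $1$,
carrying no points, until it has $M$ steps. Its total width and height lie in
$[M,2M]$. Divide the interval of all steps into $R$ equal subintervals, and repeat
this down to single steps. For an interval $I$ of this tree let $w(I)$ and $h(I)$
be its total width and height. Put
$$
  T_I=\operatorname{diag}\Big(\frac{|I|}{w(I)},\frac{|I|}{h(I)}\Big),\quad
  e(I)=\frac{\max(w(I),h(I))}{|I|}.
$$
Note that $e(I)\ge1$. For a child $J$ of $I$ put
$$
  p_J=\frac{Rw(J)}{w(I)},\qquad q_J=\frac{Rh(J)}{h(I)},
$$
and $d_J=\max(p_J,q_J,1/p_J,1/q_J)$. Both $p_J$ and $q_J$ have average $1$ over the
children, and $e(J)\le d_Je(I)$. Call $I$ \emph{regular} if all its children have
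$|p_J-1|\le1/R$ and $|q_J-1|\le1/R$.

Suppose that the points of some steps are deleted and the others are retained. Let
$A_I$, $B_I$ be the retained points in $I$, and $s(I)=\sep(T_IA_I,T_IB_I)$. The
point $a_t$ exceeds $b_{t'}$ by at least $1$ in the first coordinate if $t'<t$, and
in the second one if $t'\ge t$. Thus $s(I)\le e(I)$ for a single step, and
$\sep(T_IA_J,T_IB_{J'})\le e(I)$ for different children $J$, $J'$ of $I$. For
$J=J'$ Claim \ref{claim:sep}(c) gives the bound $d_Js(J)$. By subadditivity
\begin{equation}\label{eq:tree}
  \frac{s(I)}{e(I)}\le m_I\max\Big(1,\ \max_Jd_J^2\,\frac{s(J)}{e(J)}\Big)
\end{equation}
with $m_I=R^2$.

When $I$ is regular, $m_I$ can be replaced by an absolute constant $C\ge1$, which
does not depend on $R$. Indeed, put $r=|I|/R\ge1$. After applying $T_I$, the
bounding rectangles of the children have sides between $r(1-1/R)$ and $r(1+1/R)$.
So their union is $(0,8r)$-flat, and a square of side $8r$ meets at most $20$ of
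them. Lemma \ref{lemma:flat} with $\eps=0$ now gives the assertion.

Fix $R\ge(4C)^4$. Put $\omega_J=1$ if the parent of $J$ is regular, and
$\omega_J=R^2d_J^2$ otherwise. For a step $t$ let $W(t)$ be the product of
$\omega_J$ over the non-root intervals $J$ containing $t$. The children of a
regular interval have $d_J\le2$, so along any branch the regular intervals
contribute at most $(4C)^{\log_RM}\le M^{1/4}$ to (\ref{eq:tree}). Retain exactly
the steps with $W(t)\le M^{1/4}$. Then the root has $s\le2\sqrt M$, and the entries
of its matrix $T$ are at most $1$. So the retained points have $\sep\le2\sqrt M$.

It remains to count the deleted steps. Put $\gamma=1/(36R^3)$ and
$u_0=\gamma/(8R)$. We claim that for every interval $I$ with children, the average
$$
  \Psi(u)=\frac1R\sum\nolimits_J(p_Jq_J)^{1/4}\,\omega_J^u
$$
satisfies $\Psi(u_0)\le1$. From $(pq)^{1/4}\le(\sqrt p+\sqrt q)/2$ we get
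$$
  \Psi(0)\le1-\frac1{4R}\sum\nolimits_J
     \big((\sqrt{p_J}-1)^2+(\sqrt{q_J}-1)^2\big).
$$
This settles the regular case, where $\Psi$ is constant. If $I$ is not regular,
then one of the squares is at least $1/(9R^2)$, so $\Psi(0)\le1-\gamma$. As
$p_J,q_J\le R$, we have $p_Jq_Jd_J\le R^3$, and hence $\Psi(1/8)\le R$. Convexity of
$\Psi$ gives $\Psi(u_0)\le1-\gamma+8u_0R=1$.

Choose a step $t$ uniformly at random. Applying the claim level by level,
$$
  \mathbb E\Big[W(t)^{u_0}\prod\nolimits_{J\ni t}(p_Jq_J)^{1/4}\Big]\le1.
$$
The product of the $p_J$ is $M$ times the width of $t$ divided by the total width,
so it is at least $1/2$. The same holds for the $q_J$. Thus
$\mathbb E\,W(t)^{u_0}\le2$, and by Markov's inequality at most $2M^{1-u_0/4}$ steps
were deleted. The theorem follows with $c=u_0/4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a fixed number of groups, a solution of the submodular optimization problem
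with subpolynomial cost can be turned into a perfect linear scheme with
subpolynomial information ratio. Theorem \ref{thm:main} still leaves room for a
factor $\exp(O(\sqrt{\log N}))$ when $\kappa$ is bounded. By Theorem
\ref{thm:smooth} no such loss occurs for smooth surfaces.

\begin{problem}
For fixed $k$, is $\lambda(\Gamma)$ bounded by a polynomial of $\kappa(\Gamma)$, or
at least by some function of it?
\end{problem}

The largest information ratio of a bipartite structure is now known to lie between
$\Omega(\sqrt N)$ and $O(N^{1-c})$. The value of $c$ given by our proof is very
small.

\begin{problem}
Does every bipartite structure have information ratio $N^{1/2+o(1)}$?
\end{problem}

The constant in Theorem \ref{thm:smooth} is far larger than the lower bound that
\cite{csirmaz-opt} obtains from the normals of the surface.

\begin{problem}
Does $\lambda(\Gamma_n)$ converge, and how is its limiting behavior related to the
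optimum of the continuous problem?
\end{problem}

Finally, all our bounds concern the information ratio. Each use of Lemma
\ref{lemma:slice} or \ref{lemma:select} multiplies the length of the secret by a
factor exponential in the number of lattice points or parts involved.

\begin{problem}
Prove Theorems \ref{thm:smooth} and \ref{thm:bipartite} with secrets of length
polynomial in $N$.
\end{problem}

\end{document}
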